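# The Number of Local Minima When Fitting a Rank-r Tensor with a Rank-1 Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-2 tensor in $d$ directions can present exponentially many saddles to an algorithm seeking its best rank-1 approximation. We ask how many local minima a rank-$r$ tensor can present. For $r=2$ the answer is two, for every $d$ and all angles. For $r\ge3$ the rank alone gives no bound: one extra term breaks a non-hyperbolic stationary point, of the kind found by Gong, Mohlenkamp, and Young, into on the order of $d^{r-2}$ minima. In the other direction, for fixed $r$ at most $(d\log(1/\delta))^{O(r)}$ minima are separated by barriers of height $\delta$. At a suitable polynomial number of digits of precision, the worst-case count is therefore $d^{\Theta(r)}$. The proof also gives a randomized algorithm that, for fixed rank, finds a best rank-1 approximation to accuracy $\delta$ in time polynomial in the input size and $\log(1/\delta)$.

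**Key words.** Tensor approximation, canonical tensor format, local minima, spectral norm, swamps

**AMS subject classifications.** 15A69, 14P10, 37N30, 65K10

## 1. Introduction

Suppose that a nonzero real tensor

$$T=\sum_{l=1}^r\bigotimes_{i=1}^d T_{li},\qquad T_{li}\in\mathbb R^{M_i},\tag{1}$$

is to be approximated by $a\bigotimes_i x_i$, where the $x_i$ are unit vectors. Throughout, $d\ge3$, $r\ge2$, and $M_i\ge2$. With the optimal scalar $a$, the relative squared error is

$$E(x)=1-\frac{n(x)^2}{\|T\|^2},\qquad n(x)=\sum_{l=1}^r\prod_{i=1}^d\langle T_{li},x_i\rangle .\tag{2}$$

The signs of the $x_i$ do not matter, so we regard $E$ as a function on $X=\prod_i\mathbb{RP}^{M_i-1}$.

Minimizing $E$ is NP-hard when the rank is unrestricted [15]. Its stationary points have been counted for generic and for random tensors [8, 10]. Its local minima have been studied for special classes, such as symmetric tensors with random or orthogonal factors (e.g. [12, 20]). For rank two, the worst possible value of the global minimum is known [9].

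Gong, Mohlenkamp, and Young [13] analyzed the landscape of a symmetric rank-2 target. They found that its non-symmetric stationary points, which can be exponentially numerous, are never minima. They also found non-hyperbolic stationary points at particular angles, which they associated with the slow convergence known as a swamp. They left general angles untreated.

Their results suggest a question: *does low rank limit the number of local minima, however many directions there are?* The only upper bounds we know come from counting all stationary points, which gives $d!$ for a generic $2\times\cdots\times2$ tensor [10]. No such count can be subexponential, since $e_1^{\otimes d}+e_2^{\otimes d}$ already has $2^{d-1}$ saddles.

Let $N_\delta(r,d)$ be the largest number of disjoint wells of depth $\delta\in(0,1]$ that $E$ can have, as defined in subsection 2.1. Let $C_r$ denote constants that depend only on $r$ and may change from line to line. We prove

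$$N_\delta(2,d)\le2,\tag{3}$$

$$N_\delta(r,d)\ge\frac12\binom{d-1}{r-2}\quad\text{if } d\ge r\ge3\text{ and }\delta\le e^{-C_rd^2\log d},\tag{4}$$

$$N_\delta(r,d)\le C_r\left(d^6\log^4(d/\delta)\right)^{r-1}.\tag{5}$$

For example, if $r\ge3$ is fixed and $\delta=e^{-d^3}$, the count lies between constant multiples of $d^{r-2}$ and $d^{18(r-1)}$ for large $d$.

In section 2 we define wells and express the gradient and Hessian through $r$ weights.

In section 3 we prove (3), by showing that all local minima lie on one closed curve.

In section 4 we construct targets with many minima.

- We prove (4). For $r=3$ the target is the pitchfork tensor of [13] plus one separable term.
- For $r\ge4$ we obtain on the order of $d^{r-3}$ minima that are all nearly optimal.

In section 5 we show that, generically, a local minimum is determined by its weights and its factors in at most $4(r-1)$ directions. This rests on a general form of a Hessian identity from [13].

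In section 6 we draw two consequences.

- We prove (5).
- For fixed $r$ we minimize $E$ to accuracy $\delta$ in randomized time polynomial in the input size and $\log(1/\delta)$. Dynamic programming over nets, in the style of [1], and the algorithms for general tensors in [3, 5] do not give this dependence on $\delta$. By contrast, finding the smallest entry of (1) is NP-hard already for $r=2$ [19].

We emphasize three points.

1. The simplicity of the rank-2 landscape does not depend on symmetry, but it ends at rank three.
2. A swamp at one rank is a source of local minima at the next.
3. At fixed rank, exponentially many minima could occur only if almost all were doubly exponentially shallow. We do not exclude that possibility. Removing $\delta$ from (5) resembles the problem of bounding the equilibria of point charges polynomially (see [6, 11]), and we leave it open.

## 2. Analysis Framework

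In subsection 2.1 we say what is being counted. In subsection 2.2 we compute derivatives. In subsection 2.3 we collect tools from real algebraic geometry and remove degenerate cases.

### 2.1. Wells

A *$\delta$-well* is a nonempty open set $W\subset X$ such that

$$\inf_{\partial W}E\ge\inf_WE+\delta,$$

where $\inf\emptyset=\infty$. We let $N_\delta(r,d)$ be the supremum of the number of pairwise disjoint $\delta$-wells, over all sizes $M_i$ and all targets (1).

The infimum of $E$ over a well is attained inside it, at a local minimum. Conversely, any finite set of strict local minima lies in disjoint $\delta$-wells once $\delta$ is small. If $E$ changes uniformly by at most $\delta/4$, then a $\delta$-well remains a $\delta/2$-well.

At a local minimum $n\ne0$, since $n$ cannot vanish on an open set. Stationarity then puts $x_i$ in the span of $T_{1i},\dots,T_{ri}$. Restricting each direction to a subspace containing this span thus preserves wells. **For upper bounds we may therefore assume $M_i\le r$.**

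### 2.2. Gradient and Hessian in Terms of the Weights

Suppose that $n(x)$ and all $\langle T_{li},x_i\rangle$ are nonzero. The *weights* of $x$ are

$$w_l=\frac1{n(x)}\prod_i\langle T_{li},x_i\rangle,\qquad\text{so that}\quad\sum_lw_l=1 .$$

They play the role of the ridgeline coordinates for Gaussian mixtures [17], but they may be negative. Define the possibly indefinite form $[u,v]=\sum_lw_lu_lv_l$ on $\mathbb R^r$. For a unit vector $y$ with all $\langle T_{li},y\rangle\ne0$, and for $\xi\perp y$, put

$$t_{i,y}\xi=\left(\frac{\langle T_{li},\xi\rangle}{\langle T_{li},y\rangle}\right)_{l=1}^r,\qquad Q_{i,y}(\xi)=|\xi|^2+[t_{i,y}\xi,t_{i,y}\xi].$$

We write $t_i$ and $Q_i$ when $y=x_i$, and $\vec1$ for the vector of ones.

**Lemma 1.** *The point $x$ is stationary if and only if, for each $i$, the vector $y=x_i$ solves*

$$\sum_lw_l\frac{T_{li}}{\langle T_{li},y\rangle}=y.\tag{6}$$

*In that case $[t_i\xi,\vec1]=0$ for all $\xi\perp x_i$, and the Hessian of $E$ is a positive multiple of*

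$$H(\xi_1,\dots,\xi_d)=\sum_iQ_i(\xi_i)-\Big[\sum_it_i\xi_i,\sum_it_i\xi_i\Big].\tag{7}$$

*Proof.* At the point with factors $(x_i+\xi_i)/\sqrt{1+|\xi_i|^2}$, the value of $n/n(x)$ is

$$\sum_lw_l\prod_i\frac{1+(t_i\xi_i)_l}{\sqrt{1+|\xi_i|^2}}=1+\sum_i[t_i\xi_i,\vec1]-\frac12H(\xi)+O(|\xi|^3).$$

The linear term vanishes exactly when the left side of (6) is parallel to $x_i$ for each $i$. The inner product of that side with $x_i$ is $1$. ∎

Thus, once $w$ is fixed, the equations for different directions decouple.

### 2.3. Algebraic Tools and Generic Targets

We use the following standard facts [4].

- **(F1)** Every first-order formula over $\mathbb R$ is equivalent to a Boolean combination of polynomial sign conditions. For an existential formula with $k$ quantified variables, $\ell$ free variables, and $s$ polynomials of degree at most $\Delta$, where $\Delta\ge2$, it suffices to use $(s\Delta)^{O(k\ell)}$ polynomials of degree $\Delta^{O(k)}$.
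- **(F2)** The common zero set in $\mathbb R^k$ of polynomials of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{k-1}$ connected components.
- **(F3)** A list of $s$ polynomials of degree at most $\Delta$ on $\mathbb R^k$ realizes at most $C_k(s\Delta)^k$ sign vectors. For fixed $k$ and rational coefficients, these can be listed in polynomial time, each with an algebraic sample point.

Call the factors in (1) *generic* if, at every stationary point with $n\ne0$, all $\langle T_{li},x_i\rangle$ are nonzero and the forms $Q_i$ and $H$ are nondegenerate. For generic factors, $H$ is positive definite at every local minimum.

**Lemma 2.** *The non-generic factors form a semialgebraic set of positive codimension.*

*Proof.* Consider all pairs consisting of a list of factors and a stationary point $x$ with $n(x)\neq0$. Write $T_{li}=p_{li}x_i+q_{li}$ with $q_{li}\perp x_i$. Then $n=\sum_l\prod_ip_{li}$, and stationarity reads

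$$\sum_l\Big(\prod_{j\ne i}p_{lj}\Big)q_{li}=0\quad\text{for each }i.$$

Since $n\ne0$, each of these equations has a nonzero coefficient. The pairs therefore form a vector bundle over $\{(x,p):n\ne0\}$. Its total dimension is $r\sum_iM_i$, which is the dimension of the space of factors.

The condition $p_{li}=0$ lowers the dimension. On each remaining fiber, $\det Q_i$ and $\det H$ are polynomials in $q$ that equal $1$ at $q=0$, so their vanishing also lowers the dimension. Projection to the space of factors cannot raise it. ∎

## 3. Analysis with Rank-2 $T$

In this section the angles between the two terms are arbitrary. Our reduction to one variable, with one distinguished direction, parallels the computation of the global optimum for generalized W states in [21].

**Theorem 3.** *A target of rank at most two has at most two disjoint wells, and hence at most two strict local minima. The target $e_1^{\otimes d}+e_2^{\otimes d}$ has two.*

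*Proof.* For the example, $e_1^{\otimes d}$ and $e_2^{\otimes d}$ give strict minima because $d\ge3$. For the bound, by section 2 it suffices to count the local minima for generic factors in the form

$$T=\bigotimes_i\begin{bmatrix}1\\0\end{bmatrix}+z\bigotimes_i\begin{bmatrix}\cos\phi_i\\\sin\phi_i\end{bmatrix},\qquad z\ne0,\quad 0<\phi_i<\phi_1<\frac\pi2\ \text{ for } i\ge2.$$

Let $x_i=(\cos\alpha_i,\sin\alpha_i)$ be a local minimum. Put $\beta_i=2\alpha_i-\phi_i$ modulo $2\pi$, $m=w_2-w_1$, and $\sigma=1-m^2=4w_1w_2\ne0$.

Here $t_i=(-\tan\alpha_i,\tan(\phi_i-\alpha_i))$, and the equation $[t_i,\vec1]=0$ becomes

$$\sin\beta_i=m\sin\phi_i.\tag{8}$$

All $t_i$ are multiples of $(-w_2,w_1)$. It follows that $H$ differs from $\operatorname{diag}(Q_i)$ by a matrix of rank one, and that

$$Q_i=1+\tan\alpha_i\tan(\phi_i-\alpha_i)=\frac{2\cos\beta_i}{\cos\beta_i+\cos\phi_i}=\frac2{1+\epsilon_i\rho_i},$$

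where $\epsilon_i=\operatorname{sign}\cos\beta_i$ and $\rho_i=(1+\sigma\tan^2\phi_i)^{-1/2}$. The matrix determinant lemma gives

$$\det H=\frac S2\prod_iQ_i,\qquad S=2-\sum_i(1-\epsilon_i\rho_i).$$

We claim that $\epsilon_i=1$ for all $i\ge2$.

- If $\sigma>0$, then $0<\rho_1<\rho_i<1$ and all $Q_i$ are positive, so $S>0$. At most one $\epsilon_j$ can be $-1$. It would require $1-\rho_j>\sum_{i\ne j}(1-\rho_i)$, which forces $j=1$.
- If $\sigma<0$, then $\rho_1>\rho_i>1$ and $Q_i$ has the sign $\epsilon_i$. Since $H$ is positive definite, at most one $Q_j$ is negative. In that case $S<0$, that is, $\rho_j-1>\sum_{i\ne j}(\rho_i-1)$. Again $j=1$.

This proves the claim, and also shows that $S/\sigma>0$ whenever $\epsilon_1=-1$.

The minimum is therefore determined by $\beta=\beta_1$, through $m=\sin\beta/\sin\phi_1$ and $\beta_i=\arcsin(m\sin\phi_i)$ for $i\geq2$. The definition of the weights gives $z=Z(\beta)$, where

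$$Z(\beta)=\frac{1+m}{1-m}\prod_{i\ge1}\frac{\cos\alpha_i}{\cos(\phi_i-\alpha_i)}=\frac{\sin\alpha_1}{\sin(\phi_1-\alpha_1)}\prod_{i\ge2}\frac{\cos\alpha_i}{\cos(\phi_i-\alpha_i)}.$$

The last product is smooth and positive. Thus $Z$ is smooth and positive on $I_+=(-\phi_1,\phi_1)$, and smooth and negative on $I_-=(\phi_1,2\pi-\phi_1)$. By (8), the logarithmic derivative with respect to $m$ of the $i$th quotient of cosines is $-(1-\epsilon_i\rho_i)/\sigma$. Hence, apart from finitely many points,

$$\frac{Z'(\beta)}{Z(\beta)}=\frac{\cos\beta}{\sin\phi_1}\cdot\frac S\sigma.\tag{9}$$

Suppose $z>0$, so $\beta\in I_+$. There $\sigma>0$, $\epsilon_1=1$, and $S$ increases with $|\beta|$. The set where $S>0$ consists of at most two intervals, and $Z$ is strictly increasing on each. So there are at most two minima.

Suppose $z<0$, so $\beta\in I_-$. Where $\cos\beta>0$ we have $\sigma<0$ and $S>0$, so $Z'>0$. Where $\cos\beta<0$, the sign of $Z'$ is that of

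$$\frac S\sigma=h_1\Big(1-\sum_{i\ge2}\frac{h_i}{h_1}\Big),\qquad h_i=\frac{1-\rho_i}\sigma>0,$$

with $h_i$ extended continuously to $\sigma=0$. For $i\ge2$ and $\sigma\neq0$,

$$\frac{d}{d\sigma}\log\frac{h_i}{h_1}=\frac{(\rho_i-\rho_1)(1+\rho_i+\rho_1)}{2\sigma}>0 .$$

On the arc where $\cos\beta<0$, $\sigma$ decreases with $|\beta-\pi|$. The part of this arc where $S/\sigma\le0$ is therefore an interval centered at $\pi$, possibly empty, and it contains no minimum. Its complement in $I_-$ consists of at most two intervals, on each of which $Z$ is strictly increasing. Again there are at most two minima. ∎

At $\beta=0$, where $z=1$, the Hessian is singular exactly when $\sum_i\sin^2(\phi_i/2)=1$. This extends the pitchfork angle $2\arcsin(d^{-1/2})$ of [13, Theorem 5] to unequal angles.

## 4. Targets with Many Local Minima

Both constructions in this section start from a flat valley along which all $d$ factors move. One more separable term, restricted to the valley, is a product of $d$ affine functions and so changes sign many times. In subsection 4.1 the valley is flat to second order. In subsection 4.2 it is exactly flat.

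### 4.1. Breaking Up a Non-hyperbolic Point

**Theorem 4.** *For $d\ge r\ge3$ there is a target (1), with all $M_i=r-1$, that has at least $\frac12\binom{d-1}{r-2}$ disjoint wells of depth $e^{-C_rd^2\log d}$.*

*Proof.* Put $k=r-2$. Let $v_0,\dots,v_k\in\mathbb R^k$ be the vertices of a regular simplex centered at the origin, scaled so that

$$\frac1{k+1}\sum_lv_lv_l^*=\frac{I}{d-1}.$$

Then $|v_l|\le1$. With a sign $s$ and small $\eta,\varepsilon>0$ to be chosen, let

$$T=\frac1{k+1}\sum_{l=0}^k(1,v_l)^{\otimes d}+s\eta\,\varepsilon^{2-d}\bigotimes_{i=1}^d(\varepsilon i^k,1,i,\dots,i^{k-1}).\tag{10}$$

For $k=1$, the first sum is the tensor at the pitchfork angle.

Use coordinates $x_i=(1,\varepsilon\tau_i)/\sqrt{1+\varepsilon^2|\tau_i|^2}$ with $\tau_i\in\mathbb R^k$. For $y\in\mathbb R^k$ let $p_y(\zeta)=\zeta^k+\sum_{j=1}^ky_j\zeta^{j-1}$. Put

$$P(\tau)=\prod_ip_{\tau_i}(i),\qquad\bar\tau=\frac1d\sum_i\tau_i,\qquad u=\Big(\sum_i|\tau_i-\bar\tau|^2\Big)^{1/2}.$$

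Let $R=(d+1)^k+1$ and $K=\{\tau:|\tau_i|\le R\text{ for all }i\}$. Choose $A=d^{C_rd}\ge2$ to bound both $|P|$ and $|\nabla P|$ on $K$. Set $\eta=4^{-k}A^{-2}$ and $\kappa=4^{-k}\eta=\eta^2A^2$. If $\varepsilon dR\le1$, expanding the products gives, on $K$,

$$n=1+\varepsilon^2F(\tau)+O\big((\varepsilon dR)^3\big),\qquad F=-\frac d{2(d-1)}u^2+s\eta P,\tag{11}$$

with an absolute implied constant. Take $\varepsilon=c\kappa(dR)^{-3}$, with $c$ a small absolute constant, so that the remainder is at most $\varepsilon^2\kappa/8$.

For each $k$-element set $J\subset\{1,\dots,d-1\}$, define $y^J$ by $p_{y^J}(\zeta)=\prod_{j\in J}(\zeta-j-\frac12)$. Let

$$\Omega_J=\{y:p_y(i)\,p_{y^J}(i)>0\text{ for }i=1,\dots,d\}.$$

These open sets are disjoint. If $y\in\Omega_J$, then $p_y$ has a root in $(j,j+1)$ for each $j\in J$, so $|y|\le(d+1)^k$. Also $|P(y^J,\dots,y^J)|\ge4^{-k}$, because for each $j$ only two of the numbers $|i-j-\frac12|$ are less than $1$. Choose $s$ so that $sP(y^J,\dots,y^J)>0$ for at least half of the sets $J$. For those $J$ let

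$$W_J=\{\tau:\bar\tau\in\Omega_J,\ u<1\}\subset K.$$

At $(y^J,\dots,y^J)$ we have $F\ge\kappa$. On $\partial W_J$ there are two cases. If $u=1$, then $F\le-\frac12+\eta A<0$. If $\bar\tau\in\partial\Omega_J$, then $P(\bar\tau,\dots,\bar\tau)=0$, so

$$F\le-\tfrac12u^2+\eta Au\le\kappa/2 .$$

By (11), $n$ is positive on $\overline{W_J}$, is at most $1+\frac58\varepsilon^2\kappa$ on $\partial W_J$, and reaches $1+\frac78\varepsilon^2\kappa$ inside. Thus $W_J$ is a well of depth $\varepsilon^2\kappa/(2\|T\|^2)$. Finally, $\log(1/\varepsilon)$ and $\log(1/\kappa)$ are at most $C_rd\log d$, and $\log\|T\|\le C_rd^2\log d$. ∎

By Lemma 2, a small perturbation of the factors makes the minima hyperbolic. In particular, a $2\times\cdots\times2$ tensor of rank three can have $\lfloor d/2\rfloor$ hyperbolic local minima.

### 4.2. Nearly Optimal Minima

The last term of (10) is very large, so the minima just constructed are poor fits. At the cost of one more term, they can all be made nearly optimal.

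**Theorem 5.** *Let $r,d\ge4$ and $\varepsilon>0$. There is a target (1) with at least $\sum_{j=0}^{r-3}\binom{d-1}j$ hyperbolic local minima at which*

$$E<\min E+\varepsilon\qquad\text{and}\qquad E<1-\frac1{e(r-2)}.$$

*Proof.* Put $q=r-2$ and $D=d-1$. Write $x_d=y\in\mathbb R^q$, and $x_i=(a_i,b_i)\in\mathbb R\times\mathbb R^q$ for $i\le D$. Consider the multilinear form

$$n_0=\sum_{i\le D}\langle y,b_i\rangle\prod_{j\ne i}a_j=\lim_{h\to0}\frac1h\Big(\sum_{l=1}^qy_l\prod_i(a_i+hb_{il})-\Big(\sum_ly_l\Big)\prod_ia_i\Big).\tag{12}$$

Its tensor has squared norm $qD$ and is a limit of tensors of rank at most $r-1$.

We have $|n_0|\le f=\sum_i|b_i|\prod_{j\ne i}|a_j|$. When all $|b_i|^2=1/D$, the value of $f$ is

$$\mu=\sqrt D\,(1-1/D)^{(D-1)/2}>\sqrt{D/e}>1.$$

If some $a_i=0$, then $f\le1$. At a maximum of $f$ the ratios $u_i=|b_i|/|a_i|$ are therefore finite, and $f=U\prod_i(1+u_i^2)^{-1/2}$ with $U=\sum_iu_i$. Differentiating shows that $u_i>0$ and $u_i+1/u_i=U$. Two unequal $u_i$ would sum to $U$, which is impossible since $D\ge3$. So the $u_i$ are equal, and $|b_i|^2=1/D$.

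Choose signs so that all $a_i>0$ and $n_0>0$. The maximizers of $|n_0|$ then form the sphere

$$\mathcal S=\{b_i=y/\sqrt D\text{ for all }i\}\subset X,$$

parametrized by $y\in S^{q-1}$. The error on $\mathcal S$ is $1-\mu^2/(qD)<1-1/(eq)$. The choice of signs is continuous on the closure of a small open neighborhood $\mathcal U$ of $\mathcal S$.

Take $c_1,\dots,c_d\in\mathbb R^q$ in general position, and let $p=\pm\langle c_d,y\rangle\prod_{i\le D}\langle c_i,b_i\rangle$. By Schläfli's count, the hyperplanes $c_i^\perp$ cut $S^{q-1}$ into $2\sum_{j<q}\binom{d-1}j$ regions. With a suitable sign, $p|_{\mathcal S}$ is positive on at least half of them. For each such region $\Omega$, let $W=\{x\in\mathcal U:y\in\Omega\}$.

Since $p=0$ on $\partial W\cap\mathcal S$, compactness gives $\max_{\partial W}(n_0+\eta p)\le\mu+o(\eta)$ as $\eta\to0^+$. Inside $W$, the function $n_0+\eta p$ reaches $\mu+c\eta$ for some $c>0$. For small $\eta$ these sets are thus disjoint wells whose minimum values satisfy both required inequalities. Fix such an $\eta$, replace $n_0$ by the expression in (12) with small $h$, and apply Lemma 2. ∎

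## 5. Structure of the Local Minima

For a given $w$, equation (6) can have several solutions in each direction, and so exponentially many in all. In this section we show that few combinations can be minima. Subsection 5.1 gives the identity responsible for this, and subsection 5.2 applies it. From now on $M_i\le r$.

### 5.1. An Identity for Pairs of Solutions

**Lemma 6.** *Fix $i$ and $w$ with $\sum_lw_l=1$. Let $y$ and $y'\ne\pm y$ be unit solutions of (6). Then there are unit vectors $\xi\perp y$ and $\xi'\perp y'$ such that $u=t_{i,y}\xi$ and $u'=t_{i,y'}\xi'$ satisfy $[u,u']=1$. Consequently*

$$[u+u',u+u']=Q_{i,y}(\xi)+Q_{i,y'}(\xi').\tag{13}$$

*Proof.* Let $c=\langle y,y'\rangle$ and $s=\sqrt{1-c^2}$. Take $\xi=(y'-cy)/s$ and $\xi'=(y-cy')/s$. With $\lambda_l=\langle T_{li},y'\rangle/\langle T_{li},y\rangle$, we have $u_l=(\lambda_l-c)/s$ and $u'_l=(\lambda_l^{-1}-c)/s$. Pairing equation (6) for each solution with the other solution gives

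$$\sum_lw_l\lambda_l=\sum_lw_l\lambda_l^{-1}=c.$$

Hence $[u,u']=(1-2c^2+c^2)/s^2=1$. Expanding the left side of (13) completes the proof. ∎

For a symmetric rank-2 target, this identity accounts for the block of ones in the Hessian in [13, Lemma 12].

### 5.2. Sheets

A *branch* of direction $i$ at $w$ is a unit solution $y$ of (6), up to sign, for which $Q_{i,y}$ is nondegenerate. The branches are the nondegenerate critical points of $\sum_lw_l\log|\langle T_{li},y\rangle|$ on the sphere, since the Hessian of this function is $-Q_{i,y}$. They are therefore isolated, and by (F1) there are at most $C_r$ of them. We make the first nonzero coordinate of each positive and number them lexicographically.

Suppose branches $y_j$ have been chosen for $j$ in a set $B$. Call a branch $y$ of another direction $i$ *tame* relative to them if, for every nonzero $\xi\perp y$, there are vectors $\xi_j\perp y_j$ with

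$$\sum_{j\in B}t_{j,y_j}\xi_j=t_{i,y}\xi\qquad\text{and}\qquad\sum_{j\in B}Q_{j,y_j}(\xi_j)<\tfrac12Q_{i,y}(\xi).\tag{14}$$

**Theorem 7.** *Let the factors be generic, and let $x$ be a local minimum with weights $w$. There are disjoint sets of directions $B_0$ and $B$, with $|B_0|\le r-1$ and $|B|\le3(r-1)$, such that for every $i\notin B_0\cup B$ the vector $x_i$ is the unique branch at $w$ that is tame relative to $(x_j)_{j\in B}$.*

*Proof.* Every $x_i$ is a branch, and $H$ is positive definite. Let $B_0$ be the set of directions in which $Q_i$ is not positive definite. Suppose it had $r$ elements, and choose $\xi_i\ne0$ with $Q_i(\xi_i)\le0$ in each. The vectors $t_i\xi_i$ lie in the hyperplane $[v,\vec1]=0$, so a nontrivial combination of them vanishes. By (7), this contradicts the definiteness of $H$. Hence $|B_0|\le r-1$.

Let $J$ be the complement of $B_0$. If $|J|\le3(r-1)$, take $B=J$. Otherwise, let $V$ be the sum of the ranges of the $t_j$ for $j\in J$, so that $\dim V\le r-1$. Let $A_j$ be the matrix of $t_j$ with respect to a $Q_j$-orthonormal basis of $x_j^\perp$ and a fixed basis of $V$. Put $\Sigma_j=A_jA_j^*$. Choose $B\subset J$ of size $3(r-1)$ to maximize the determinant of $\Sigma_B=\sum_{j\in B}\Sigma_j$. This is the maximal-volume method of subset selection (see [2, 14]). The maximum is positive, because $r-1$ of the ranges suffice to span $V$.

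*Tameness.* Fix $i\in J\setminus B$. If $V=0$ there is nothing to prove. Otherwise put $\Sigma=\Sigma_B+\Sigma_i$, and $\Lambda_j=\Sigma^{-1/2}\Sigma_j\Sigma^{-1/2}$ for $j\in B\cup\{i\}$. These $3r-2$ positive semidefinite matrices sum to the identity, so some $\Lambda_j$ has trace less than $1/3$. By the choice of $B$,

$$1-\|\Lambda_i\|\ge\det(I-\Lambda_i)\ge\det(I-\Lambda_j)\ge1-\operatorname{tr}\Lambda_j>\tfrac23 .$$

Thus $\Sigma_i\prec\Sigma/3$, which means $\Sigma_i\prec\Sigma_B/2$. Given $\xi\ne0$, set $\xi_j=A_j^*\Sigma_B^{-1}A_i\xi$ in the chosen coordinates. Then $\sum_{j\in B}A_j\xi_j=A_i\xi$, and

$$\sum_{j\in B}Q_j(\xi_j)=|\Sigma_B^{-1/2}A_i\xi|^2<\tfrac12Q_i(\xi).$$

So $x_i$ is tame.

*Uniqueness.* Suppose $y$ and $y'$ are distinct tame branches of direction $i$. Take $\xi,\xi',u,u'$ from Lemma 6, and let $(\xi_j)$ and $(\xi_j')$ be the corresponding vectors in (14). Apply $H\ge0$ to the vector with components $\xi_j+\xi_j'$ in $B$ and zero elsewhere. This gives

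$$[u+u',u+u']\le\sum_{j\in B}Q_j(\xi_j+\xi_j')\le2\sum_{j\in B}\big(Q_j(\xi_j)+Q_j(\xi'_j)\big)<Q_{i,y}(\xi)+Q_{i,y'}(\xi'),$$

which contradicts (13). ∎

A *sheet* is a choice of sets $B_0$ and $B$ of the stated sizes, together with a branch number for each of their directions. It defines partial functions $w\mapsto x_i(w)$ on the space of weights, which we identify with $\mathbb R^{r-1}$. For $i\in B_0\cup B$ we take the numbered branch. For other $i$ we take the tame branch, when there is exactly one.

**Corollary 8.** *There are at most $C_rd^{4(r-1)}$ sheets, and for generic factors every local minimum equals $(x_i(w))_{i=1}^d$ for some sheet and some $w$. The graph of each coordinate of $x_i(\cdot)$ is defined by a quantifier-free formula from a finite list depending only on $r$, with entries of the factors as parameters.*

*Proof.* The first statement follows from Theorem 7 and the bound on the number of branches. The definition of $x_i(w)$ is a first-order formula, of size bounded in terms of $r$, that involves at most $4r-3$ directions. Now apply (F1). ∎

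## 6. Counting and Finding the Minima

Each $x_i(w)$ is an algebraic function of bounded degree, but the error along a sheet can have degree exponential in $d$. In subsection 6.1 we avoid this by approximating algebraic functions with rational ones. In subsection 6.2 we count wells, and in subsection 6.3 we make the argument algorithmic. Counting deep features of a function through an algebraic approximation goes back to Yomdin [22]; see also [7].

### 6.1. Rational Approximation of Roots

The next lemma sorts the roots of a polynomial using products of the kind introduced by Newman [16]. It is related to Renegar's root-finding bound [18]. The feature we need is that the exponent of $L$ does not depend on $D$.

**Lemma 9.** *For integers $D,L\ge1$ there is a list of at most $C_D$ rational functions on $\mathbb R^{D+1}$, of degree at most $C_DL^2$, with the following property. If $c\ne0$ and $\zeta\in[-1,1]$ is a root of $p(z)=\sum_{j=0}^Dc_jz^j$, then some $R$ in the list is defined at $c$ and satisfies $|R(c)-\zeta|\le2^{-L}$.*

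*Proof.* We will make a bounded number of choices, and the list contains one function for each outcome. First divide by a coefficient of largest modulus, so that $\max_j|c_j|=1$.

*Separating the roots.* Let $\gamma=2^{-C_DL}$ for a large integer $C_D$, and let $k=D+1$. The polynomial $p+\gamma z^k$ has at most $D$ critical values. Hence, for some $h\in\{0,\dots,D\}$, all critical values of

$$\tilde p=p+\gamma z^k+h\gamma$$

have modulus at least $\gamma/2$. The complex roots $z_1,\dots,z_k$ of $\tilde p$ have modulus at most $3/\gamma$, and

$$\prod_{j\ne l}|z_j-z_l|=k^k\prod_{\tilde p'(v)=0}|\tilde p(v)/\gamma|\ge1,$$

where critical points are counted with multiplicity. So there is an integer $K\le C_DL$, independent of $c$, such that $|z_j|\le2^K$ and $2^{-K}\le|z_j-z_l|\le2^K$ for $j\neq l$.

Let $\rho$ be the distance from $\zeta$ to the nearest $z_j$. If $\rho>0$, factoring $\tilde p$ gives

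$$|\tilde p^{(j)}(\zeta)/j!|\le\binom kj\rho^{-j}|\tilde p(\zeta)|\le\binom kj\rho^{-j}k\gamma\qquad(0\le j\le k).$$

Some coefficient of $\tilde p$ has modulus at least $1/2$, and $|\zeta|\le1$. One of these Taylor coefficients is therefore bounded below in terms of $D$ alone. Our choice of $\gamma$ then gives $\rho\le2^{-L-1}$.

*Sorting the roots.* Fix $k^2$ pairwise non-parallel unit complex numbers with rational coordinates. For a small constant $a=a(D)>0$, each difference $u=z_j-z_l$ has $|\operatorname{Re}\omega u|<a|u|$ for at most one of these numbers $\omega$. Choose $\omega$ for which this never happens, and number the roots by increasing $\operatorname{Re}\omega z_j$. Put

$$\nu(u)=\prod_{s=-K}^K(2^s+u).$$

Suppose $\operatorname{Re}u\ge a|u|$ and $2^{-K}\le|u|\le2^K$. Then $|2^s-u|\le|2^s+u|$ for all $s$. For an $s$ with $|u|\le2^s\le2|u|$, the squared ratio of these two numbers is at most $1-4a/9$. Thus $|\nu(-u)|\le\theta|\nu(u)|$, where $\theta=\sqrt{1-4a/9}<1$.

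For each permutation $\pi$ of $\{1,\dots,k\}$, and an integer $m$, define

$$\Omega_\pi=\prod_{j<l}\nu\big(\omega(z_{\pi(l)}-z_{\pi(j)})\big),\qquad R_j=\frac{\sum_\pi z_{\pi(j)}\Omega_\pi^m}{\sum_\pi\Omega_\pi^m}.$$

We have $\Omega_{\rm id}\ne0$. Every other permutation has an inversion, so $|\Omega_\pi|\le\theta|\Omega_{\rm id}|$. For a suitable $m\le C_DL$, the denominator is therefore nonzero and $|R_j-z_j|\le2^{-L-1}$.

The numerator and denominator of $R_j$ are symmetric polynomials of degree at most $C_DL^2$ in the roots. They are thus polynomials of at most that degree in the coefficients of $\tilde p/\gamma$. The real parts of the $R_j$ are the required functions of $c$. ∎

### 6.2. The Number of Wells

**Theorem 10.** *For $0<\delta\le1$, we have $N_\delta(r,d)\le C_r\big(d^6\log^4(d/\delta)\big)^{r-1}$.*

*Proof.* Take a finite family of at least two disjoint $\delta$-wells. Each has nonempty boundary, since $X$ is connected. After a small perturbation, the factors are generic and these sets are $\delta/2$-wells. Let $L=\lceil\log_2(16d\sqrt r/\delta)\rceil$.

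*Step 1: replacing the sheets by rational maps.* Fix a sheet, and let $\chi(w)$ be one of its at most $rd$ coordinate functions. By Corollary 8, the graph of $\chi$ is described by the signs of at most $C_r$ polynomials in $(w,z)$ of degree at most $C_r$. Where $\chi(w)$ is defined, it is a root of one of these polynomials that is not identically zero in $z$ at that $w$. Otherwise all the signs would be constant for $z$ near $\chi(w)$.

Lemma 9 now gives at most $C_r$ rational functions $R(w)$, of degree at most $C_rL^2$, such that at each point of the domain of $\chi$ one of them satisfies

$$|R(w)-\chi(w)|\le2^{-L}.\tag{15}$$

Apply (F1) to the statement "$\chi(w)$ is defined and $|z-\chi(w)|\le\varepsilon$". Substitute $z=R(w)$ and $\varepsilon=2^{-L}$, and clear denominators. This shows that the validity of (15) is determined by the signs of $C_r$ polynomials in $w$ of degree at most $C_rL^2$.

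Over all coordinates there are at most $C_rd$ such polynomials. By (F3) they realize at most $C_r(dL^2)^{r-1}$ sign vectors. For each sign vector under which every coordinate has a valid approximation, select one for each coordinate. Clearing denominators separately in each direction gives a map

$$\Phi=(\Phi_1,\dots,\Phi_d),$$

where $\Phi_i$ is a vector of polynomials of degree at most $C_rL^2$. It takes values in $X$ wherever all $\Phi_i\neq0$. Over all sheets, we obtain at most

$$C_r\,d^{4(r-1)}(dL^2)^{r-1}\tag{16}$$

maps.

*Step 2: every well is entered.* For a well $W$, put $b_W=\max_{\partial W}(1-E)\ge0$. Say that $\Phi$ *enters* $W$ if it takes a value in $W$ at which $1-E>b_W$.

Let $x$ minimize $E$ in $W$. By Corollary 8 and Step 1, some $\Phi$ takes a value represented by vectors $\tilde x_i$ with $|\tilde x_i-x_i|\le\sqrt r\,2^{-L}$. For unit vectors,

$$|E(x)-E(y)|\le2\sum_i|x_i-y_i|.$$

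Along the normalized segments from $x$ to $\tilde x$, the error therefore stays within $4d\sqrt r\,2^{-L}\le\delta/4$ of $E(x)$. This path cannot meet $\partial W$, so $\Phi$ enters $W$.

*Step 3: one map enters few wells.* Fix $\Phi$, and put

$$\mathcal P=\Big\langle T,\bigotimes_i\Phi_i\Big\rangle^2\Big/\|T\|^2,\qquad\mathcal Q=\prod_i|\Phi_i|^2.$$

These polynomials have degree at most an integer $\Delta$ with $1\le\Delta\le C_rdL^2$. They satisfy $0\le\mathcal P\le\mathcal Q$, and $1-E\circ\Phi=\mathcal P/\mathcal Q$ where $\mathcal Q>0$. For $\varepsilon>0$, the function

$$g=\frac{\mathcal P}{\mathcal Q+\varepsilon(1+|w|^2)^\Delta}$$

is smooth on $\mathbb R^{r-1}$ and tends to zero at infinity. Choose $\varepsilon$ so small that

$$U_W=\{w:g(w)>b_W,\ \Phi(w)\in W\}$$

is nonempty for every well of our family that $\Phi$ enters. These sets are disjoint.

On $\{g>b_W\}$ the map $\Phi$ is defined and avoids $\partial W$. Thus $U_W$ is a union of components of $\{g>b_W\}$, and so it contains a local maximum of $g$. Since $g$ is constant on each component of its critical set, $U_W$ contains a whole such component. The critical set is defined by polynomials of degree at most $3\Delta$. By (F2), $\Phi$ enters at most $C_r(dL^2)^{r-1}$ wells.

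Multiplying by (16) gives $C_r(d^6L^4)^{r-1}$, as required. ∎

### 6.3. The Global Minimum

**Theorem 11.** *Fix $r$. There is a randomized algorithm that takes rational factors of a nonzero target (1) and an accuracy $\delta=2^{-b}$, and with probability at least $3/4$ returns a point $x$ with $E(x)\le\min E+\delta$. Its running time is polynomial in $b$ and the bit length of the factors.*

*Proof.* The number $\|T\|^2$ is a positive rational of polynomial bit length. Polynomially many bits of the factors therefore determine $E$ to within $\delta/8$. Working to this precision, express each direction in an orthonormal basis so that $M_i\le r$. Then perturb the entries independently, using a fine grid.

Non-genericity is expressed by an existential formula with $O(d)$ variables and $O(d)$ polynomials of degree $d^{O(1)}$. By Lemma 2 and (F1), the non-generic factors lie in the zero set of a nonzero polynomial of degree $2^{d^{O(1)}}$. By the Schwartz–Zippel lemma, a nonzero polynomial of degree $\Delta$ vanishes on at most a quarter of a grid with $4\Delta$ values per coordinate. Polynomially many random bits thus give generic factors with probability at least $3/4$.

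Now list the sheets and construct the maps $\Phi$ from Step 1 of Theorem 10. The formulas involved depend only on $r$. The polynomials have a bounded number of variables and rational coefficients, and their number, degrees, and bit lengths are polynomial. By (F3), the construction takes polynomial time.

For generic factors, Step 2 shows that one of the maps takes a value whose error is within $\delta/4$ of the global minimum. For each map, bisect on $\lambda$, using (F3) to test whether $\mathcal P>\lambda\mathcal Q$ somewhere and to obtain a sample point. This optimizes $E\circ\Phi$ to within $\delta/4$. Return the best point found, normalized, mapped back to the original coordinates, and rounded with a further loss of at most $\delta/4$. The initial perturbation accounts for the remaining $\delta/4$. ∎

The exponent in the running time grows with $r$, so this is a complexity bound and we do not propose it as a practical method.
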